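# Limits to labor savings in overhaul planning for rotables with a common life cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much overhaul labor can be saved by planning rotables over their finite life cycle, compared with staffing the workshop for its long-run average workload. We use the aggregate planning model of Arts and Flapper. All rotable types are in service throughout a horizon that is at least $k$ times each maximum inter-overhaul time. With a constant workforce and negligible turn-around stock, the supremum of the saving is exactly $1-1/\ln 4\approx 27.9\,\%$ for $k=1$. For $k\ge2$ it lies between $1/\cosh(\pi k)$ and $3/\cosh(\pi(k-\frac12))$. It thus decays exponentially, although counting overhauls leaves room for a saving of order $1/k$. Next, let the workforce change at a relative rate $\mu\in(0,1]$ per $k$-th part of the horizon. For $k\ge 2$, negligible stock and no short term flexibility, the supremum is then $e^{-\pi k}+(\mu/k)\ln^2(e/\mu)$ up to absolute constant factors. Our lower bounds on labor also hold for the linear programming relaxation, and they have explicit correction terms for stock and short term flexibility. Our examples are integer plans.

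**Keywords** Maintenance · Aggregate planning · Life cycle costs · Lower bounds · Workload smoothing · Dolph–Chebyshev window

## 1 Introduction

Many modules of trains and aircraft may stay in service only for a prescribed time, the *maximum inter-overhaul time* (MIOT). Before this time runs out, the module is exchanged for a spare and sent to a workshop. Such modules are called *rotables*, and the spares form the *turn-around stock*. The workshop needs specialized staff who cannot be hired or released at short notice, so its size is an important decision.

The classical way to size the workshop is a renewal calculation. If $P$ rotables have a MIOT of $q$ periods and an overhaul takes $r$ hours, they generate $rP/q$ hours of work per period in the long run. We call the sum of these amounts over all types the *renewal load*.

Arts and Flapper (2015) argue that renewal reasoning is unsuitable here, even as an approximation, because a rotable is overhauled only a few times before its asset is retired. They propose a mixed integer program that covers the whole life cycle and advances overhauls to smooth the workload. Labor is the largest cost in their case study. This raises the question of how much labor any method of life cycle planning can save.

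Their figures for rolling stock give an example. A train lasts 30 years and its bogies have MIOTs of 4 to 10 years. A bogie with a MIOT slightly above 7.5 years needs three overhauls, whereas the renewal load charges for almost four. Counting therefore suggests savings of up to 25 %.

With one type, little stock and a constant workforce, this saving cannot be collected, because any $q$ consecutive periods must contain $P$ replacements. With several types, the planner can place the peaks of one type in the lulls of another, and we shall see that this does save labor. Yet we prove that, with a constant workforce and negligible stock, the saving in this example is below 0.24 %. This holds for any number of types, any populations and any initial ages.

In this paper we bound the largest possible saving from both sides, for rotables that share one life cycle. Sect. 2 discusses related work. Sect. 3 gives the model and the results. We prove lower bounds on labor in Sect. 4 and construct matching examples in Sect. 5. Sect. 6 concludes.

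## 2 Literature review and contribution

We review work on recurring maintenance in Sect. 2.1 and the origin of our analytic tools in Sect. 2.2. Sect. 2.3 states what is new.

### 2.1 Recurring maintenance and capacity

Wagner et al. (1964) schedule preventive maintenance so as to level the use of manpower. Nakagawa and Mizutani (2009) survey finite horizon versions of classical maintenance policies. The closest work is Arts and Flapper (2015). They prove that their problem is strongly $\mathcal{NP}$-hard, and they study its linear programming (LP) relaxation and the value of workforce flexibility numerically. They give no bound on the saving that can be achieved.

Without stock and with unit populations, MIOT constraints are those of pinwheel scheduling (Holte et al. 1989) and windows scheduling (Bar-Noy and Ladner 2003). There the renewal load is called the density, and on an infinite horizon it cannot exceed the capacity. Much of that literature asks how far *below* capacity the density must be to guarantee a schedule (Kawamura 2026; Fetik 2026). We ask how far *above* capacity it can be on a finite horizon.

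Kanellopoulos et al. (2026) consider a different finite variant, in which each task is executed a fixed number of times. They show that feasible instances then have unbounded density. For a common horizon and arbitrarily many types, the only earlier general bound we know is the counting argument of Sect. 1.

### 2.2 Extremal windows

Dolph (1946) used Chebyshev polynomials to design antenna arrays with minimal side lobes, and Van der Maas (1954) found the continuous limit of this design. Our main lower bound uses a smoothed Van der Maas window as a price for labor. The dual subject, functions without low frequencies, is studied by Logan (1965) and Shapiro (1973).

The hyperbolic cosine in our bounds comes from this theory. We prove the two identities that we need, (13) and (14), but do not claim them as new. The polynomial in Appendix B is known from maximally flat filters (Herrmann 1971).

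### 2.3 Contribution

For rotables with a common life cycle, we contribute the following.

(a) We determine exactly the largest saving with a constant workforce and negligible stock, when MIOTs may be as long as the horizon.

(b) When the horizon spans $k\ge2$ MIOTs, we improve the counting bound on this saving from order $1/k$ to order $e^{-\pi k}$. Explicit examples come within a factor 15 of the new bound.

(c) We determine the order of the largest saving when the workforce may change slowly, again with negligible stock.

(d) We bound the additional saving that stock and short term flexibility can bring.

## 3 Model

We write constraints (18)–(41) of Arts and Flapper (2015) in cumulative form. The horizon consists of periods $1,\dots,T$, grouped into aggregated periods (years) of $h$ periods each. All types $i\in I$ are in service throughout. Type $i$ has MIOT $q_i$, overhaul lead time $L_i$, and labor requirement $r_i>0$. An instance comes with a real number $Q$ such that
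$$h\le Q\le T,\qquad q_i\le Q\quad\forall i\in I,$$
and we put $k=T/Q$.

### 3.1 Overhaul deadlines and supply chain

Let $x_{i,t}\ge0$ and $n_{i,t}\ge0$ be the numbers of replacements and overhaul releases in period $t$. Their sums over periods $1,\dots,t$ are $X_i(t)$ and $N_i(t)$, which are zero for $t\le0$. Initially, $D_{i,t}$ replacements are due in period $t\le q_i$, and $U_i$ replacements have been made ahead of time. The deadline constraints are
$$U_i+X_i(t)\ge\sum_{t'=1}^{\min\{t,q_i\}}D_{i,t'}+X_i(t-q_i),\qquad 1\le t\le T.\tag{1}$$

The initial stock consists of $B_i$ ready rotables, $H_i$ rotables awaiting overhaul, and given releases $n_{i,1-L_i},\dots,n_{i,0}$. Their total is the turn-around stock $S_i$. Availability requires
$$N_i(t)\le H_i+X_i(t),\qquad X_i(t)\le B_i+\sum_{t'=1-L_i}^{t-L_i}n_{i,t'},\qquad 1\le t\le T.\tag{2}$$

The population in the field is $P_i=\sum_{t=1}^{q_i}D_{i,t}-U_i$, which we assume to be positive. Constraints (1) and (2) imply
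$$X_i(t+q_i)-X_i(t)\ge P_i,\qquad 0\le t\le T-q_i,\tag{3}$$
$$0\le H_i+X_i(t)-N_i(t)\le S_i,\qquad 0\le t\le T.\tag{4}$$

### 3.2 Workforce capacity and flexibility

Let $w_t$ be the labor hours in period $t$, and let $W_y$ be their sum over aggregated period $y$. For $t$ in aggregated period $y$ we require
$$\sum_{i\in I}r_in_{i,t}\le w_t,\qquad (1-\delta)W_y/h\le w_t\le(1+\delta)W_y/h.\tag{5}$$
For consecutive aggregated periods we require
$$e^{-\mu h/Q}W_y\le W_{y+1}\le e^{\mu h/Q}W_y.\tag{6}$$
Here $\delta\ge0$ is the short term flexibility and $\mu\ge0$ is the long term flexibility per $Q$ periods. The workforce is constant when $\delta=\mu=0$.

A *plan* is a solution of (1), (2), (5) and (6). It is *integer* if all $x_{i,t}$ and $n_{i,t}$ are integers.

### 3.3 Labor saving

The renewal load and the *saving* of a plan are
$$\rho=\sum_{i\in I}\frac{r_iP_i}{q_i}\qquad\text{and}\qquad 1-\frac{\sum_yW_y}{\rho T}.$$
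We measure stock and short term flexibility by
$$s=\frac{\sum_ir_iS_i}{\rho Q},\qquad \beta=\frac{\delta h}{Q}.$$
Note that $s\le\max_iS_i/P_i$.

Consider the supremum of the savings of integer plans, over all instances with given $k$ and $\mu$, with $\delta=0$, and with $s\le s_0$. We write $\sigma(k,\mu)$ for the limit of this supremum as $s_0\downarrow0$. This is what we mean by the largest saving with negligible stock.

### 3.4 Main results

For $\ell\ge2$, define
$$\varepsilon_\ell=\frac{3}{\cosh(\pi(\ell-\frac12))}\le 29e^{-\pi\ell}.\tag{7}$$

**Theorem 1** *We have $\sigma(1,0)=1-1/\ln4$. For every real $k\ge2$,*
$$\frac1{\cosh(\pi k)}\le\sigma(k,0)\le\frac{3}{\cosh(\pi(k-\frac12))}.$$

The ratio of the two bounds is at most $3e^{\pi/2}<15$.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $0<\mu\le1$,*
$$c\Big(e^{-\pi k}+\frac{\mu}{k}\ln^2\frac e\mu\Big)\le\sigma(k,\mu)\le C\Big(e^{-\pi k}+\frac{\mu}{k}\ln^2\frac e\mu\Big).$$

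The upper bounds on the saving follow from the next theorem, which allows any stock and any short term flexibility.

**Theorem 3** *The saving of every plan, integer or not, is at most*

(a) $1-1/\ln4+(s+\beta)/\ln2$, *if $\mu=0$;*

(b) $\varepsilon_k+(1+\varepsilon_k)(s+\beta)$, *if $\mu=0$ and $k\ge2$;*

(c) $\big[(\ell+1)(\varepsilon_\ell+\mu\ell)+(\ell+2)(s+\beta)\big]/k$, *for any $\mu\ge0$ and any $\ell$ with $2\le\ell\le k$.*

### 3.5 Model remarks

Arts and Flapper prescribe $W_1$ and allow asymmetric, time dependent flexibility bounds. Theorem 3 applies to these once $\delta$ and $\mu$ are large enough to cover them. In our examples, the prescribed $W_1$ is taken to be the value that the plan uses.

They also let types enter and leave service. Theorem 3 then applies to any run of consecutive aggregated periods of length at least $Q$, with $\rho$ and $s$ computed from the types in service throughout the run. This is because its proof uses only (3)–(6). It does not bound the savings on the other types.

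The saving counts undiscounted hours. With a constant workforce, it also equals the relative saving in labor cost under any positive wage rates, discounted or not.

## 4 Lower bounds on labor

We look for a price of labor over time under which every type pays almost its renewal load, whatever its MIOT and its schedule. A constant price is not good enough, because a type can save an overhaul near the ends of the horizon. The price must taper off in a way that suits all MIOTs at once.

### 4.1 Continuous time

Take $Q$ periods as the unit of time, so that period $t$ is the interval $((t-1)/Q,t/Q]$ and the horizon is $[0,k]$. For $u$ in period $t$ of aggregated period $y$, put
$$z_i(u)=\frac{q_ix_{i,t}}{P_i},\qquad w(u)=\frac{w_t}{\rho},\qquad W(u)=\frac{W_y}{h\rho}.$$
Let $\tau_i=q_i/Q\le1$ and $\alpha_i=r_iP_i/(q_i\rho)$, so that $\sum_i\alpha_i=1$. Let $z=\sum_i\alpha_iz_i$. The saving equals $1-\frac1k\int_0^kw$.

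Every plan has the following four properties:
$$\int_u^{u+\tau_i}z_i\ge\tau_i\qquad\text{for }0\le u\le k-\tau_i,\tag{8}$$
$$\int_Jw\ge\int_Jz-s\qquad\text{for every interval }J\subseteq[0,k],\tag{9}$$
$$\Big|\int_0^u(w-W)\Big|\le\frac{\beta}{2}W(u)\quad\text{for }0<u<k,\qquad\int_0^k(w-W)=0,\tag{10}$$
$$W(u')\ge e^{-\mu(|u-u'|+1)}W(u)\qquad\text{for }0<u,u'<k.\tag{11}$$

Property (8) is (3) when $uQ$ is an integer, and its left side is linear in between. For (9), note that $z=\sum_ir_ix_{i,t}/\rho$ and $w\ge\sum_ir_in_{i,t}/\rho$, and apply (4) with linear interpolation.

The integral in (10) vanishes at the boundaries of aggregated periods. The nearest boundary is within $h/(2Q)$ of $u$, and $|w-W|\le\delta W$ by (5). For (11), the indices of the aggregated periods that contain $u$ and $u'$ differ by at most $|u-u'|Q/h+1$. Now use (6) and $h\le Q$.

All four properties are preserved by the reflection $u\mapsto k-u$.

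### 4.2 Prices

Let $\ell\ge1$ and $\varepsilon\ge0$. An *$(\ell,\varepsilon)$-price* is a bounded probability density $\varphi$ that vanishes outside $[0,\ell]$, is symmetric about $\ell/2$, is nondecreasing up to $\ell/2$, and satisfies
$$\tau\sum_{j\in\mathbb Z}\varphi(\theta+j\tau)\ge1-\varepsilon\qquad\forall\theta\in\mathbb R,\ \forall\tau\in(0,1].\tag{12}$$
We write $\Phi=\varphi(\ell/2)$ for its maximum. Condition (12) concerns exactly periodic replacements. The next proposition shows that early replacements do not help.

**Proposition 1** *If $\varphi$ is an $(\ell,\varepsilon)$-price and $0\le b\le k-\ell$, then $\int\varphi(u)z_i(b+u)\,du\ge1-\varepsilon$ for every type $i$.*

*Proof* Write $\tau=\tau_i$. Extend $z_i$ to $\mathbb R$ by repeating its values on $(0,\tau]$ periodically to the left, and its values on $(k-\tau,k]$ periodically to the right. Then (8) holds for all real $u$.

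The function $Z(u)=\tau^{-1}\int_b^{b+u}z_i$ is continuous and nondecreasing, and $Z(u+\tau)\ge Z(u)+1$. Its inverse $Z^{-1}(y)=\min\{u:Z(u)\ge y\}$ therefore satisfies $Z^{-1}(y+1)\le Z^{-1}(y)+\tau$. A change of variables gives
$$\int\varphi(u)z_i(b+u)\,du=\int_0^1\tau\sum_{j\in\mathbb Z}\varphi\big(Z^{-1}(y+j)\big)\,dy.$$

Fix $y$. The points $Z^{-1}(y+j)$ increase, are unbounded in both directions, and have gaps of at most $\tau$. Number them as $u_j$, with $u_0\le\ell/2<u_1$. For $j\ge1$ we have $\ell/2<u_j\le u_0+j\tau$. For $j\le0$ we have $u_0+j\tau\le u_j\le\ell/2$. In both cases $\varphi(u_j)\ge\varphi(u_0+j\tau)$, and (12) completes the proof. □

We use two prices.

**Proposition 2** *The function $\varphi(u)=1/(\ln4\cdot\max\{u,1-u\})$ on $[0,1]$ is a $(1,\,1-1/\ln4)$-price, with $\Phi=1/\ln2$.*

*Proof* The integral of $\varphi$ is 1, and only (12) needs an argument. Suppose that $m$ points of $\theta+\tau\mathbb Z$ lie in $[0,1]$. Then $m\ge1$, the first point is less than $\tau$, and the last exceeds $1-\tau$. Each of the points $u$ thus has $\max\{u,1-u\}\le m\tau$. It contributes at least $1/(m\ln4)$ to the left side of (12). □

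**Proposition 3** *For every $\ell\ge2$ there is an $(\ell,\varepsilon_\ell)$-price with $\Phi\le1+\varepsilon_\ell$.*

The construction smooths the Van der Maas window and is given in Appendix A.

### 4.3 Proof of Theorem 3

Let $\varphi$ be an $(\ell,\varepsilon)$-price with $\ell\le k$, and let $M$ be the maximum of $W$ on $(0,\ell)$. We have $\varphi=\int_0^\Phi\mathbf 1_{\{\varphi>y\}}\,dy$, and each set $\{\varphi>y\}$ is an interval. Applying (9) and (10) to these intervals, and using Proposition 1, we obtain
$$1-\varepsilon-\Phi s\le\int\varphi w\le M+\Phi\beta M.$$
Put $\gamma=\varepsilon+\Phi(s+\beta)$. Then $M\ge1-\gamma$: this follows from the display if $M\le1$, and it is trivial otherwise. If $\mu=0$, then $W$ is constant and the saving is $1-M\le\gamma$. Proposition 2 gives (a), and Proposition 3 with $\ell=k$ gives (b).

For (c) we treat the middle and the ends of the horizon separately. Define
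$$g(u)=\int_0^{k-\ell}\varphi(u-b)\,db,\qquad g_0(u)=\int_u^\infty\varphi.$$
By the symmetry of $\varphi$, we have $g(u)+g_0(u)+g_0(k-u)=1$ and $\int_0^kg_0=\ell/2$.

*The middle.* Write $k-\ell=m\tau_i+d$, with $m$ an integer and $0\le d<\tau_i\le 1$. We have
$$\int gz_i=\int_0^{k-\ell}\!\!\int\varphi(u)z_i(b+u)\,du\,db.$$
The range $0\le b\le m\tau_i$ contributes at least $m\tau_i$, as we see by integrating over $b$ first and using (8). The remaining range contributes at least $d(1-\varepsilon)$, by Proposition 1. Hence $\int gz\ge k-\ell-\varepsilon$. Applying (9) to the intervals $[u,u+k-\ell]$ gives
$$\int gw\ge k-\ell-\varepsilon-s.$$

*The ends.* We have $g_0\le1$, and the superlevel sets of $g_0$ in $[0,k]$ are subintervals of $[0,\ell]$ that start at 0. Put $\gamma'=\mu(\ell+1)+\beta/\ell$. By (10) and (11),
$$\int_0^k g_0w\ge\frac\ell2Me^{-\mu(\ell+1)}-\frac\beta2M\ge\frac\ell2M(1-\gamma').$$
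It follows that $\int_0^k g_0w\ge\frac\ell2(1-\gamma-\gamma')$. Indeed, if $\gamma'\le1$ we use $M\ge1-\gamma$, and otherwise the claimed bound is negative. By reflection, the same bound holds with $g_0(k-u)$ in place of $g_0(u)$.

Adding the three parts yields
$$\int_0^kw\ge k-(\ell+1)(\varepsilon+\mu\ell)-(1+\ell\Phi)(s+\beta).$$
For the price of Proposition 3 we have $\ell\varepsilon_\ell\le1$ by (7), so $1+\ell\Phi\le\ell+2$. This proves (c). □

## 5 Matching examples

In all examples, $h=r_i=L_i=1$ and $\delta=0$. The fleet is new, so $U_i=0$, $D_{i,q_i}=P_i$, and all other $D_{i,t}$ are zero. All spares are initially ready, and the plan has $n_{i,t}=x_{i,t}$. Constraint (1) is then equivalent to (3), and (2) is equivalent to $x_{i,t}\le B_i$ for all $t$.

### 5.1 One overhaul per rotable

**Proposition 4** $\sigma(1,0)\ge1-1/\ln4$.

*Proof* Let $m$ and $b$ be positive integers, and let $T=Q=2mb$. For $j=1,\dots,2m$, type $j$ has
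$$P_j=b,\qquad B_j=1,\qquad q_j=b\max\{j,\,2m+1-j\}.$$
Replace one rotable of type $j$ in each period $t$ with $(j-1)b<t\le jb$. Since $q_j\ge jb$ and $T-q_j\le(j-1)b$, every window in (3) contains all these periods. The plan is therefore feasible with $w_t=1$.

We have $\rho=2\sum_{j=m+1}^{2m}1/j\ge1$ and $s=1/(\rho b)$. As $m,b\to\infty$, the saving $1-1/\rho$ tends to $1-1/\ln4$, while $s$ tends to 0. □

With four types ($m=2$), the saving is already $1/7$.

### 5.2 From oscillations to fleets

A type may follow any nonnegative replacement rate that has period $q_i$ and mean $P_i/q_i$. Thus a fleet can produce many total workloads. Call a function $F$ on $[0,k]$ *admissible* if it is a uniform limit of finite sums
$$\sum_j\alpha_j\cos(2\pi\xi_ju+\theta_j),\qquad \alpha_j\ge0,\quad\sum_j\alpha_j\le1,\quad\xi_j\ge1.$$

**Proposition 5** *Let $k\ge1$ and let $F$ be admissible. Suppose that $V=1-F$ is positive and that $\ln V$ is $\mu$-Lipschitz on $[0,k]$. Then $\sigma(k,\mu)\ge\frac1k\int_0^kF$.*

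*Proof* Fix $\eta>0$, and choose a sum as above that is within $\eta$ of $F$. By adding two cancelling terms, we may assume that $\sum_j\alpha_j=1$. By a small perturbation, we may assume that all $\alpha_j$ and $k\xi_j$ are positive rationals. Let $m$ be the number of terms.

Choose $T$ such that all $q_j=T/(k\xi_j)$ are integers. Then $q_j\le Q=T/k$. Choose an integer $R\ge m/\eta$ such that all $R\alpha_j$ are integers. Define
$$P_j=R\alpha_jq_j,\qquad B_j=2R\alpha_j+1,\qquad X_j(t)=\Big\lfloor R\alpha_j\int_0^t\big(1-\cos(2\pi y/q_j+\theta_j)\big)\,dy\Big\rfloor.$$
Then $0\le x_{j,t}\le B_j$ and $X_j(t+q_j)=X_j(t)+P_j$, so (1) and (2) hold. Moreover,
$$\sum_jx_{j,t}\le R\int_{t-1}^t\big(V(y/Q)+\eta\big)\,dy+m\le R\int_{t-1}^t\big(V(y/Q)+2\eta\big)\,dy.$$

Take the right side as $w_t$. The Lipschitz condition gives (6). We have $\rho=R$, so the saving is $\frac1k\int_0^kF-2\eta$. Finally, $s\le(2+\eta)/Q$, and $T$ can be taken arbitrarily large. □

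### 5.3 Constant workforce

We now need oscillations whose sum is a positive constant on the whole horizon, although each has mean zero.

**Proposition 6** *For all $k\ge1$ and $\mu\ge0$, we have $\sigma(k,\mu)\ge1/\cosh(\pi k)$.*

*Proof* For $j\in\mathbb Z$, put
$$\xi_j=\sqrt{1+j^2/k^2},\qquad\alpha_j=\frac{k\tanh(\pi k)}{\pi(j^2+k^2)}.$$
The classical formula $\sum_j1/(j^2+k^2)=(\pi/k)\coth(\pi k)$ gives $\sum_j\alpha_j=1$. We claim that
$$\sum_{j\in\mathbb Z}(-1)^j\alpha_j\cos(2\pi\xi_ju)=\frac1{\cosh(\pi k)}\qquad\text{for }|u|\le k/2.\tag{13}$$

Fix such a $u$. The function $G(\zeta)=\cos\big(2\pi u\sqrt{1+\zeta^2/k^2}\big)$ is entire. If $\omega^2=1+\zeta^2/k^2$, then $(\omega-\zeta/k)(\omega+\zeta/k)=1$, so one of these factors has modulus at most 1. Hence $|\operatorname{Im}\omega|\le|\operatorname{Im}\zeta|/k+1$, and $|G(\zeta)|\le e^{\pi k+\pi|\operatorname{Im}\zeta|}$.

On the squares with corners $(m+\frac12)(\pm1\pm\mathrm i)$, $m=1,2,\dots$, the ratio $e^{\pi|\operatorname{Im}\zeta|}/|\sin\pi\zeta|$ is uniformly bounded. The integrals of
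$$\frac{\pi G(\zeta)}{(\zeta^2+k^2)\sin\pi\zeta}$$
over these squares therefore tend to zero, and its residues sum to zero. The residue at an integer $j$ is $(-1)^jG(j)/(j^2+k^2)$. Since $G(\pm\mathrm ik)=1$, the residue at each of $\pm\mathrm ik$ is $-\pi/(2k\sinh\pi k)$. Multiplying by $k\tanh(\pi k)/\pi$ gives (13).

After a shift by $k/2$, identity (13) shows that the constant $1/\cosh(\pi k)$ is admissible. Now apply Proposition 5. □

*Proof of Theorem 1* The upper bounds are Theorem 3(a) and (b), with $\beta=0$ and $s\to0$. The lower bounds are Propositions 4 and 6. □

### 5.4 Slowly changing workforce

When $\mu>0$, a suitable fleet lets the workshop start below the renewal load and grow at a rate of order $\mu$. This can last for a time of order $\min\{k,\ln(e/\mu)\}$, and at most half of the postponed work returns within the horizon.

**Proposition 7** *Let $k\ge1$, $0<\mu\le1$ and $\Lambda=\ln(e/\mu)$. Then $\sigma(k,\mu)\ge10^{-7}\mu\min\{k,\Lambda\}^2/k$.*

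The proof is in Appendix B. We have not tried to optimize the constant.

*Proof of Theorem 2* Apply Theorem 3(c) with $\ell=\min\{k,2\Lambda\}\ge2$. If $\ell=k$, then $k\le2\Lambda$, and (7) gives
$$\sigma(k,\mu)\le\tfrac32(\varepsilon_k+\mu k)\le44e^{-\pi k}+6\mu\Lambda^2/k.$$
If $\ell=2\Lambda$, then $\varepsilon_\ell\le29(\mu/e)^{2\pi}\le\mu$, so $\sigma(k,\mu)\le\mu(\ell+1)^2/k\le9\mu\Lambda^2/k$. This proves the upper bound.

Proposition 6 gives $\sigma(k,\mu)\ge e^{-\pi k}$. It remains to bound $\sigma(k,\mu)$ from below by a constant times $\mu\Lambda^2/k$. If $\Lambda\le4k$, Proposition 7 does this. If $\Lambda>4k$, then
$$\frac{\mu\Lambda^2}{k}=\frac{\Lambda^2e^{1-\Lambda}}{k}\le16k\,e^{1-4k}\le\frac{16}{4-\pi}e^{-\pi k}\le19\,\sigma(k,\mu).\qquad□$$

### 5.5 Insights

Table 1 compares Theorem 1 with the counting bound, which is $1/(k+1)$ for integer $k$. The example of Sect. 1 has $k=3$.

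**Table 1** Largest saving with a constant workforce and negligible stock (in %, rounded)

| $k$ | Counting bound | Upper bound of Theorem 1 | Approached by our examples |
|---|---|---|---|
| 1 | 50 | 27.9 | 27.9 |
| 2 | 33.3 | 5.4 | 0.37 |
| 3 | 25 | 0.24 | 0.016 |
| 4 | 20 | 0.011 | 0.00069 |

First, avoiding overhauls hardly lowers the peak workload when stock is small. Any plan stays feasible when its peak workload is used as a constant workforce. For $k\ge2$, the peak is therefore at least $\rho\,(1-\varepsilon_k-(1+\varepsilon_k)s)$, whatever the flexibility. A plan that does noticeably less work than the renewal load must then have an uneven workload.

Second, an undersized workshop fails quickly. Suppose that a constant workforce is 1 % below the renewal load and that stock is negligible. Counting rules out a plan only from $k=99$ onwards. Theorem 3(b) rules it out for $k\ge2.54$, while Proposition 6 gives fleets that have a plan for $k=1.68$.

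Third, the two kinds of flexibility act on different scales. Allowing a small relative change $x$ within years gives $\beta=xh/Q$. Allowing it between years gives $\mu\approx xQ/h$, which is larger by a factor of about $(Q/h)^2$. This is consistent with the numerical finding of Arts and Flapper that long term flexibility matters more.

Our bounds do not contradict their computations. Their instances have fleet turnover and considerable flexibility. Their random instances also have initial stocks of 10 % to 30 % of the population, so the terms in $s$ cannot be neglected there.

## 6 Conclusion

We have bounded the labor that life cycle planning can save for rotables with a common life cycle. With a constant workforce and negligible stock, the saving never exceeds $1-1/\ln4$ when the MIOTs fit in the horizon, and this constant is sharp. When the horizon spans $k\ge2$ MIOTs, the largest saving has exact order $e^{-\pi k}$. The renewal load is thus a nearly exact lower bound on capacity after only three or four overhaul cycles. Larger labor savings must come from stock, workforce flexibility or fleet turnover.

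We have not determined $\sigma(k,0)$ exactly for $k>1$. Our examples also use many types, large populations and short periods, so smaller bounds on the saving may hold when these are restricted.

## Appendix A: Proof of Proposition 3

We write $\hat f(\xi)=\int f(u)e^{-2\pi\mathrm i\xi u}\,du$. Put $a=\ell/2-1/4\ge3/4$, and define
$$v(u)=\sum_{n\ge0}\frac{a\pi^{2n+2}(a^2-u^2)^n}{n!\,(n+1)!}\quad\text{for }|u|\le a,\qquad v(u)=0\quad\text{otherwise}.$$
With $N=m+n+1$, the beta integral gives
$$\int_{-a}^a(a^2-u^2)^nu^{2m}\,du=\frac{a^{2N-1}4^{n+1}\,n!\,(2m)!\,N!}{m!\,(2N)!}.$$
Expanding $\cos(2\pi\xi u)$ and integrating term by term, we obtain
$$\hat v(\xi)=\sum_{N\ge1}\frac{(2\pi a)^{2N}}{(2N)!}\sum_{m=0}^{N-1}\binom Nm(-\xi^2)^m=\cosh\big(2\pi a\sqrt{1-\xi^2}\big)-\cos(2\pi a\xi).\tag{14}$$

Let $K(u)=16\max\{\frac14-|u|,0\}$. This is a probability density with $\hat K(\xi)=\big(\sin(\pi\xi/4)/(\pi\xi/4)\big)^2\ge0$. Define
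$$\psi(u)=(v*K)(u)+\tfrac12K(u+a)+\tfrac12K(u-a),\qquad\varphi(u)=\frac{\psi(u-\ell/2)}{\cosh(2\pi a)}.$$
The function $\psi$ is continuous, even, nonnegative, and zero outside $[-\ell/2,\ell/2]$. By (14),
$$\hat\psi(\xi)=\cosh\big(2\pi a\sqrt{1-\xi^2}\big)\hat K(\xi).$$
Hence $\varphi$ is a probability density, and $|\hat\psi(\xi)|\le\hat K(\xi)$ for $|\xi|\ge1$.

*Monotonicity.* We show that $\psi$ is nondecreasing on $(-\infty,0]$. Both $v$ and $K$ are nonnegative mixtures of indicators of intervals centered at 0. The convolution of two such indicators is nondecreasing on $(-\infty,0]$, and hence so is $v*K$. On this half-line $K(u-a)=0$. The term $\frac12K(u+a)$ is nondecreasing except on $(-a,-a+\frac14)$, where its slope is $-8$.

For $-a<y<-a+\frac12$, every term in the series for $v'(y)$ is nonnegative, and the term $n=1$ gives
$$v'(y)\ge a\pi^4|y|\ge3\pi^4/16>16.$$
Let $-a<u<-a+\frac14$. Then $v$ is nondecreasing on $[u-\frac14,u+\frac14]$, so
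$$(v*K)'(u)=\int K(u-y)\,dv(y)\ge16\int_u^{u+1/4}K(u-y)\,dy=8.$$
This compensates for the slope $-8$.

*Condition (12).* Let $0<\tau\le1$. The Poisson summation formula holds pointwise for $\psi$ and $K$, since both are continuous, have compact support, and have transforms that are $O(\xi^{-2})$. It gives
$$\Big|\tau\sum_j\psi(\theta+j\tau)-\cosh(2\pi a)\Big|\le\sum_{n\ne0}\hat K(n/\tau)=\tau\sum_jK(j\tau)-1.$$
If $\tau\ge\frac14$, the right side equals $4\tau-1\le3$. If $\tau<\frac14$, it is at most $\tau K(0)+\int K-1\le1$.

Since $2\pi a=\pi(\ell-\frac12)$, the left side of (12) lies between $1-\varepsilon_\ell$ and $1+\varepsilon_\ell$. Taking $\tau=1$ and $\theta=\ell/2$ also shows that $\Phi\le1+\varepsilon_\ell$. □

## Appendix B: Proof of Proposition 7

We start from a triangular dip in the workload. We then alter it at negative times only, so as to cancel nearly all of its low frequencies. Put
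$$n=2+\lfloor\log_{16}(1/\mu)\rfloor,\qquad\lambda=\min\{k,\,n/256\},\qquad A=\mu\lambda/4,$$
and let $f(u)=A\max\{1-|u|/\lambda,0\}$. Then $f$ is $(\mu/4)$-Lipschitz and $\|f\|_1=A\lambda$. Since $\hat f\ge0$, we also have $\|\hat f\|_1=f(0)=A$. From $n\le2^n$ and $16^n\mu\le256$ we get
$$8^nA\le1/4.\tag{15}$$

*Altering the dip.* Define the polynomial
$$p(\zeta)=(1-\zeta)^n\sum_{j=0}^{n-1}\binom{n+j-1}{j}\zeta^j.$$
The sum is the truncated power series of $(1-\zeta)^{-n}$, so $p(\zeta)-1$ is divisible by $\zeta^n$. The coefficients of the sum add up to $\binom{2n-1}{n-1}\le4^n$.

Let $E$ be the shift operator $(Ef)(u)=f(u+1/256)$, and let $G=p(E)f$. For $j\ge n$, the function $E^jf$ vanishes on $[0,\infty)$. Hence $G=f$ on $[0,\infty)$. Since $|p|\le8^n$ on the unit circle, (15) gives $\|\hat G\|_1\le1$.

*Removing the low frequencies.* Let $\chi$ be the de la Vallée Poussin kernel, given by
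$$\hat\chi(\xi)=\max\{2-|\xi|,0\}-\max\{1-|\xi|,0\}.$$
It is the difference of two nonnegative functions with integrals 2 and 1, so $\|\chi\|_1\le3$. Also, $0\le\hat\chi\le1$ everywhere and $\hat\chi=1$ on $[-1,1]$.

Bernstein's inequality (Boas 1954, Chap. 11) states that $\|g'\|_1\le4\pi\|g\|_1$ when $g$ is integrable and $\hat g$ vanishes outside $[-2,2]$. For such $g$ it gives $\|(1-E)g\|_1\le\|g'\|_1/256\le\|g\|_1/16$. Therefore
$$\|p(E)\chi\|_1\le4^n\cdot16^{-n}\cdot3\le1/4.$$
Put $G_0=\chi*G=(p(E)\chi)*f$. It follows that $\|G_0\|_1\le A\lambda/4$, that $\|G_0\|_\infty\le A/4$, and that $G_0$ is $(\mu/16)$-Lipschitz.

*The workload.* Let $F=G-G_0$. This function is real, $\hat F=(1-\hat\chi)\hat G$ vanishes on $[-1,1]$, and $\|\hat F\|_1\le1$. Fourier inversion gives
$$F(u)=\int_1^\infty2|\hat F(\xi)|\cos\big(2\pi\xi u+\arg\hat F(\xi)\big)\,d\xi,$$
with total weight at most 1. Truncating and discretizing the integral shows that $F$ is admissible on $[0,k]$.

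On $[0,k]$ we have $V=1-F=1-f+G_0$. By (15), $V\ge\frac12$. As $V$ is $(\mu/2)$-Lipschitz, $\ln V$ is $\mu$-Lipschitz. Since $\lambda\le k$,
$$\int_0^kF\ge\frac{A\lambda}2-\frac{A\lambda}4=\frac{\mu\lambda^2}{16}.$$
Finally, $n\ge1+\log_{16}(1/\mu)\ge\Lambda/3$, so $\lambda\ge\min\{k,\Lambda\}/768$. As $16\cdot768^2<10^7$, Proposition 5 completes the proof. □
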